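# Optimal Minkowski approximation of Lipschitz convex set-valued maps and of minimal values in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz maps on a compact convex subset of $\mathbb R^n$ whose values are uniformly bounded compact convex subsets of $\mathbb R^m$, and which are convex for the lower set relation of a pointed cone. At accuracy $\varepsilon$ we count the affine pieces needed to approximate such a map, the values needed to interpolate it by Minkowski averages, and the minimal solutions whose Minkowski averages dominate all its values. For fixed dimensions and cone, these three numbers have the same worst-case order: $\varepsilon^{-3n/4}$ if $m=2$, $(\varepsilon\log(1/\varepsilon))^{-n}$ if $m=3$, and $\varepsilon^{-n}$ if $m\ge4$. For Lipschitz convex functions the classical order of approximation is $\varepsilon^{-n/2}$. Every greedy sequence of linear scalarizations meets the optimal worst-case bound on the number of solutions.

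*Mathematics Subject Classification.* 49J53, 90C48, 52A27, 41A65.

*Key words and phrases.* Set-valued map, set optimization, embedding space, Minkowski average, Macbeath region, Sard's theorem.

## 1. Introduction

Let $m\ge2$, and let $K$ be a closed convex cone in $\mathbb R^m$ with $K\cap(-K)=\{0\}$. The cone $K=\{0\}$ is allowed. For nonempty compact convex sets $A,B\subset\mathbb R^m$ write
$$A\le^l_KB\quad\text{if}\quad A+K\supset B.$$
Given a map $F$ with such values on a convex set $X\subset\mathbb R^n$, consider the problem
$$\text{(SP)}\qquad\text{Minimize }F(x)\quad\text{subject to }x\in X.$$
The vector criterion for this problem looks at efficient points of the union of the values. The set criterion, which is used here, compares whole values: $x_0\in X$ is a *minimal solution* if $x\in X$ and $F(x)\le_K^lF(x_0)$ imply $F(x_0)\le^l_KF(x)$.

Kuroiwa [10] studies the set criterion through an embedding $\varphi$ of sets into a normed space $\mathcal V$, in the manner of Rådström [13]. He calls $F$ *$\mathcal V$-convex* if
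$$F((1-\lambda)x+\lambda x')\le_K^l(1-\lambda)F(x)+\lambda F(x')\qquad(x,x'\in X,\ 0<\lambda<1),$$
and he obtains optimality conditions by linearizing $\varphi\circ F$.

How well can such a map be linearized? For functions the answer is classical. By the theorems of Dudley [6] and Bronshtein and Ivanov [5], a Lipschitz convex function on a cube can be approximated within $\varepsilon$ using $O(\varepsilon^{-n/2})$ affine pieces or nodes, as if it had bounded second derivatives. Our aim is to find the corresponding theorem for set-valued maps and for (SP).

Let $U$ be the unit ball of the $\ell_1$ norm in $\mathbb R^m$. Let $|[A,B]|$ be the Hausdorff distance between $A+K$ and $B+K$ in this norm. It is the norm of $\varphi(A)-\varphi(B)$; see Section 2. We call $F$ *admissible* if

- $X\subset[0,1]^n$ is nonempty, compact and convex;
- the values of $F$ are nonempty compact convex subsets of the Euclidean unit ball;
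- $F$ is $\mathcal V$-convex, and $|[F(x),F(x')]|\le|x-x'|$ for $x,x'\in X$.

**Definition 1.1.** Let $F$ be admissible and $\varepsilon>0$.

(i) $N_{\rm aff}(F,\varepsilon)$ is the least number of compact convex sets with union $X$ on each of which $\varphi\circ F$ is within $\varepsilon$ of an affine map $\mathbb R^n\to\mathcal V$.

(ii) $N_{\rm int}(F,\varepsilon)$ is the least number of points $x_i\in X$ such that every $x\in X$ has convex weights $\lambda_i$ with
$$\Big|\sum\lambda_ix_i-x\Big|\le\varepsilon,\qquad\Big|\Big[\sum\lambda_iF(x_i),F(x)\Big]\Big|\le\varepsilon .$$

(iii) A finite set of minimal solutions $x_i$ is an *$\varepsilon$-solution* of (SP) if every $x\in X$ has convex weights $\lambda_i$ with
$$\sum\lambda_iF(x_i)+\varepsilon U\le^l_KF(x).\tag{1.1}$$
The least size of an $\varepsilon$-solution is $N_{\rm sol}(F,\varepsilon)$.

Part (iii) is the usual finite $\varepsilon$-solution of convex vector optimization [1, 11], applied to $\varphi\circ F$. One choice of weights has to serve the whole set $F(x)$. Put
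$$\Phi(\varepsilon)=\begin{cases}\varepsilon^{-3n/4}&\text{if }m=2,\\ (\varepsilon\log(1/\varepsilon))^{-n}&\text{if }m=3,\\ \varepsilon^{-n}&\text{if }m\ge4.\end{cases}$$

**Theorem 1.2.** *Let $n\ge1$, and let $N$ be any of $N_{\rm aff}$, $N_{\rm int}$, $N_{\rm sol}$. There are constants $c,C>0$, depending only on $n$, $m$ and $K$, such that*
$$c\,\Phi(\varepsilon)\le\sup_{F\ \rm admissible}N(F,\varepsilon)\le C\,\Phi(\varepsilon)\qquad(0<\varepsilon\le1/2).$$

Thus convexity is worth $4/3$ derivatives for planar values, and only a logarithm beyond the Lipschitz condition for values in $\mathbb R^3$. From $\mathbb R^4$ on it gives no gain in order. These are worst-case statements, and our extremal maps depend on $\varepsilon$.

For $n=1$ and $K=\{0\}$, the theorem concerns Lipschitz families of parallel sections of a convex body in $\mathbb R^{m+1}$. The optimal worst-case error of Minkowski interpolation from $N$ sections has order $N^{-4/3}$ in $\mathbb R^3$, order $(N\log N)^{-1}$ in $\mathbb R^4$, and order $N^{-1}$ in higher dimensions.

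Interpolation on a uniform grid gives $O(\varepsilon^{-n})$ from the Lipschitz condition alone; see [7] for approximation by Minkowski averages. For convex vector problems with $q$ objectives, a bound $O(\varepsilon^{-(q-1)/2})$ is known [1]. It does not apply to $\varphi\circ F$, because $\mathcal V$ has infinite dimension. Eichfelder, Quintana and Rocktäschel [8] approximate solution sets of (SP) by those of multiobjective problems. We know of no earlier determination of the orders in Theorem 1.2.

Section 2 recalls the embedding. Section 3 introduces regions on which $F$ is almost affine, and Section 4 contains the counting lemmas that produce the logarithm. The upper bounds are proved in Section 5, together with a bound for greedy scalarization. Section 6 gives the lower bounds and treats an unrestricted number of variables.

## 2. Preliminaries: the embedding and two inequalities

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $n,m,K$. The Euclidean unit ball is $\mathbb B$.

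From now on a *body* is a compact convex subset of $\mathbb R^n$ which has interior points and is symmetric about $0$. A body $M$ has a norm $\|\cdot\|_M$ and a polar $M^\circ$. By John's theorem, $\mathbb B\subset M\subset\sqrt n\,\mathbb B$ after a linear change of variables. Consequently
$$\operatorname{vol}M\cdot\operatorname{vol}M^\circ\gtrsim1.\tag{2.1}$$
Also, for bodies $M\subset M'$,
$$\operatorname{vol}M'\gtrsim\|u\|_M\operatorname{vol}M\qquad(u\in M'),\tag{2.2}$$
because in these coordinates $M'$ contains the cone with apex $u$ and base $\mathbb B\cap u^\perp$.

Let $K^+$ be the positive polar cone of $K$, and put
$$W=\{y\in K^+\mid\|y\|_\infty=1\},\qquad h_A(y)=\min_{a\in A}\langle y,a\rangle .$$
By separation, for $\varepsilon\ge0$,
$$A+\varepsilon U\le_K^lB\iff h_A\le h_B+\varepsilon\ \text{ on }W.\tag{2.3}$$
We therefore identify the class $[A,B]$ of [10] with the function $h_A-h_B$ on $W$. We take $\mathcal V$ to be the space of these functions with the maximum norm, so that $\varphi(A)=h_A$.

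For admissible $F$ put $h(x,y)=h_{F(x)}(y)$. This function is continuous on $X\times W$, and it is convex and $1$-Lipschitz in $x$.

**Lemma 2.1.** *The function*
$$f(x,y)=\min_{x'\in X}\big(h(x',y)+3|x-x'|\big)$$
*is a continuous extension of $h$ to $\mathbb R^n\times W$, convex and $3$-Lipschitz in $x$. If $\bar x$ is the point of $X$ nearest to $x$, then*
$$f(x,y)\ge h(\bar x,y)+2|x-\bar x|.\tag{2.4}$$

*Proof.* The first assertions are standard properties of infimal convolution. For (2.4), use $h(x',y)\ge h(\bar x,y)-|\bar x-x'|$, and note that both $|\bar x-x'|$ and $|x-\bar x|$ are at most $|x-x'|$. $\square$

Assign to each $y\in W$ a facet of $[-1,1]^m$ containing it. For $x\in X$, choose $a\in F(x)$ with $\langle y,a\rangle=h(x,y)$. Let $\zeta(x,y)\in\mathbb R^{m-1}$ be obtained from $y-a$ by deleting the coordinate that is constant on the facet of $y$. Then $|\zeta|\le\sqrt m+1$. This is a form of Minty's parametrization, and of the device used in [5, 6].

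**Lemma 2.2.** *If $y,y'\in W$ are assigned the same facet and $x,x'\in X$, then*
$$h(x',y)-h(x,y)+h(x,y')-h(x',y')\le\tfrac14|\zeta(x,y)-\zeta(x',y')|^2 .$$

*Proof.* Let $a,a'$ be the points chosen for $(x,y)$ and $(x',y')$. The left side is at most $\langle y-y',a'-a\rangle$. The deleted coordinate does not contribute to this product. Now apply $\langle p,q\rangle\le\frac14|p+q|^2$ in $\mathbb R^{m-1}$. $\square$

## 3. Regions on which a convex set-valued map is almost affine

Fix an admissible $F$ and $0<\varepsilon\le1/2$.

**Definition 3.1.** For $x\in\mathbb R^n$ let
$$M(x)=\{u\in\mathbb B\mid f(x+u,y)+f(x-u,y)-2f(x,y)\le\varepsilon\text{ for all }y\in W\}.$$
Points $x_1,\dots,x_N\in X$ are *separated* if the sets $x_i+\frac1{17}M(x_i)$ are pairwise disjoint.

Each $M(x)$ is a body containing $\frac\varepsilon6\mathbb B$. It is a Macbeath region common to all the functions $f(\cdot,y)$. Part (ii) of the next lemma is the analogue of a lemma of Ewald, Larman and Rogers [9].

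**Lemma 3.2.** (i) *Let $\xi$ be a subgradient of $f(\cdot,y)$ at $x$, and put*
$$r(u)=f(x+u,y)-f(x,y)-\langle\xi,u\rangle.$$
*Then $0\le r\le t\varepsilon$ on $tM(x)$ for $0\le t\le1$.*

(ii) *If $x+\frac1{17}M(x)$ meets $x'+\frac1{17}M(x')$, then $x'\in x+M(x)$.*

*Proof.* The function $r$ is nonnegative and convex, $r(0)=0$, and $r(u)+r(-u)\le\varepsilon$ on $M(x)$. This gives (i).

For $u,v\in\frac14M(x)$, part (i) gives $r(u+v)+r(u-v)-2r(u)\le\varepsilon$ for every $y$. Hence $M(x)\subset4M(x+u)$. If $u\in\frac1{16}M(x)$, it follows that $-u\in\frac14M(x+u)$, so also $M(x+u)\subset4M(x)$.

Let $x''$ be a common point in (ii). Then $M(x')\subset4M(x'')\subset16M(x)$, and so $x'-x\in\frac1{17}M(x)+\frac{16}{17}M(x)=M(x)$. $\square$

Next we attach to each region a large set of slopes, using only $n$ elements of $W$.

**Lemma 3.3.** *For each $x\in X$ there are $y_1,\dots,y_n\in W$ and a translate $\Omega(x)\subset4n\mathbb B$ of $\frac\varepsilon4M(x)^\circ$ such that, for all $\sigma\in\Omega(x)$ and $x'\in X$,*
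$$\sum_{l=1}^n\big(h(x',y_l)-h(x,y_l)\big)\ge\langle\sigma,x'-x\rangle+\frac\varepsilon4\|x'-x\|_{M(x)}-2n^2\varepsilon.\tag{3.1}$$

*Proof.* Let $D_y=\partial_\varepsilon f(\cdot,y)(x)+\varepsilon\mathbb B$, where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. This is a convex subset of $4\mathbb B$. Since $\operatorname{diam}X\le\sqrt n$,
$$h(x',y)-h(x,y)\ge\langle\xi,x'-x\rangle-2n\varepsilon\qquad(\xi\in D_y,\ x'\in X).\tag{3.2}$$

By [14, §23], the support function of the $\varepsilon$-subdifferential at $u$ is
$$\inf_{t>0}\frac{f(x+tu,y)-f(x,y)+\varepsilon}{t}.$$
With $\xi$ and $r$ as in Lemma 3.2, this is at least $\langle\xi,u\rangle+\min\{\varepsilon,r(u)\}$. To see this, consider $t\le1$ and $t\ge1$ separately.

The set $\Gamma=\bigcup_{y\in W}(D_y-D_y)$ is symmetric, and it is compact because $f$ is continuous. Let $u$ be a boundary point of $M(x)$. If $|u|=1$, then $\max\langle\Gamma,u\rangle\ge2\varepsilon$. Otherwise $r(u)+r(-u)=\varepsilon$ for some $y$, and the preceding estimate gives $\max\langle\Gamma,u\rangle\ge\varepsilon$. Hence $\varepsilon M(x)^\circ\subset\operatorname{co}\Gamma$.

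Choose $\eta_1,\dots,\eta_n\in\Gamma$ with the largest absolute determinant. By Cramer's rule, $\Gamma\subset\sum_l[-\eta_l,\eta_l]$, a sum of segments. Write $\eta_l=\xi_l-\xi_l'$ with $\xi_l,\xi'_l\in D_{y_l}$, and put $\sigma_0=\frac12\sum_l(\xi_l+\xi_l')$. Then
$$\sigma_0+\tfrac\varepsilon2M(x)^\circ\subset D_{y_1}+\dots+D_{y_n}.$$
Let $\Omega(x)=\sigma_0+\frac\varepsilon4M(x)^\circ$. For $\sigma\in\Omega(x)$, add the inequalities (3.2) for $y_1,\dots,y_n$, and maximize over the sums of slopes that lie in $\sigma+\frac\varepsilon4M(x)^\circ$. This gives (3.1). $\square$

## 4. Counting lemmas of Sard type

This section does not involve $F$. Its constants depend only on $n$, $k$ and the number $L$ below.

Points $z_i$ at which the derivative of a $C^{1,1}$ map $\mathbb R^{2n}\to\mathbb R^n$ vanishes, together with their values $x_i$, satisfy $|x_i-x_j|\le C|z_i-z_j|^2$. The next lemma is thus related to the entropy estimates of Yomdin [17] and to the borderline Sard theorem of Bates [3]. We need the exact gain over the volume estimate.

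**Lemma 4.1.** *Let $k=2n$. Suppose that $(x_i,z_i)\in\mathbb R^n\times\mathbb R^k$, $1\le i\le N$, satisfy*
$$1\le|x_i-x_j|\le|z_i-z_j|^2\qquad(i\ne j).$$
*If $\Lambda\ge4$ and $O$ is the $\Lambda$-neighborhood of $\{z_1,\dots,z_N\}$, then $N\lesssim(\log\Lambda)^{-k}\operatorname{vol}O$.*

*Proof.* Let $d(z)=\min_i|z-z_i|$. Define a locally Lipschitz map $u:\mathbb R^k\to\mathbb R^n$ by
$$u_l(z)=\min_i\big(x_{i,l}+3|z-z_i|^2\big)\qquad(1\le l\le n).$$
If $i$ attains this minimum and $z_j$ is nearest to $z$, then
$$3|z-z_i|^2\le|z_i-z_j|^2+3d(z)^2\le2|z-z_i|^2+5d(z)^2 .$$
It follows that $u(z_i)=x_i$ and that $|\nabla u_l|\le14d$ almost everywhere.

Put $T=\lfloor\log_4\Lambda\rfloor$ and $s_j=4^j$. Define an increasing sequence of measures on $\mathbb R^n$ by
$$\mu_j(A)=\int_{u^{-1}(A)}(1-d/s_j)_+\,dz\qquad(0\le j\le T).$$
Then $\mu_T(\mathbb R^n)\le\operatorname{vol}O$. Let $Q$ be a half-open cube of side $s_j^2$ which contains some $x_i$, and let $3Q$ be its concentric triple. We claim that
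$$(\mu_{j+1}-\mu_j)(3Q)\gtrsim s_j\,\mu_j(Q)^{1-1/k}+s_j^k\qquad(j<T).\tag{4.1}$$

Write $s=s_j$. Take a smooth function $0\le\psi\le1$ that equals $1$ on $2Q$, is supported in the interior of $3Q$, and has $|\nabla\psi|\lesssim s^{-2}$. Put
$$g=\psi(u)\min\{1,(2-d/s)_+\}.$$
Almost everywhere, $|\nabla g|\lesssim d/s^2$, and $\nabla g=0$ outside $\{u\in3Q,\ d\le2s\}$. For $d\le2s$ we have
$$\Big(1-\frac d{4s}\Big)_+-\Big(1-\frac ds\Big)_+\ge\frac d{4s}.$$
The Sobolev inequality $\|g\|_{k/(k-1)}\lesssim\|\nabla g\|_1$ therefore gives
$$(\operatorname{vol}\{g=1\})^{1-1/k}\lesssim s^{-1}(\mu_{j+1}-\mu_j)(3Q).$$
The set $\{g=1\}$ contains $\{u\in Q,\ d\le s\}$, whose volume is at least $\mu_j(Q)$. It also contains the ball of radius $s/6$ about $z_i$, since $|u_l-x_{i,l}|\le14s^2/36<s^2/2$ on this ball. This proves (4.1).

Let $\nu(Q)$ be the number of points $x_i$ in $Q$. Take nested grids $\mathcal Q_j$ of cubes of side $s_j^2=16^j$. Call $Q\in\mathcal Q_j$ *inner* if $3Q$ lies in its parent. Under a uniformly random common translation of the grids, a given point lies in an inner cube of $\mathcal Q_j$ with probability $(7/8)^n$. We may thus assume that
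$$\sum_{j<T}\ \sum_{Q\in\mathcal Q_j\ \rm inner}\nu(Q)\gtrsim TN.\tag{4.2}$$

Put $\iota_Q=1$ if $Q$ is inner and $\nu(Q)>0$, and $\iota_Q=0$ otherwise. The cubes $3Q$ of one level overlap at most $3^n$ times. Hence (4.1) gives, for a small constant $c>0$ and every $P\in\mathcal Q_{j+1}$,
$$\mu_{j+1}(P)\ge\sum_{Q\in\mathcal Q_j,\ Q\subset P}\big(\mu_j(Q)^{1/k}+c\,s_j\iota_Q\big)^k .$$

Let $\Sigma_j=\sum_{Q\in\mathcal Q_j}\mu_j(Q)^{1/k}\nu(Q)^{1-1/k}$. Hölder's inequality in each parent yields
$$\Sigma_{j+1}\ge\Sigma_j+c\sum_{Q\in\mathcal Q_j}\iota_Q\,s_j\,\nu(Q)^{1-1/k}.$$
The points $x_i$ are at least $1$ apart, so $\nu(Q)\lesssim s_j^{2n}=s_j^k$. Thus $s_j\nu(Q)^{1-1/k}\gtrsim\nu(Q)$. By (4.2) and Hölder's inequality again,
$$TN\lesssim\Sigma_T\le(\operatorname{vol}O)^{1/k}N^{1-1/k}.\qquad\square$$

In our application each point $x_i$ has its own norm. We use the following volume estimate to pass to that situation.

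**Lemma 4.2.** *Let $D$ and $M_1,\dots,M_N$ be bodies with $D\subset M_i$ and $\operatorname{vol}M_i\ge\alpha\operatorname{vol}D$, where $\alpha>0$. Suppose that the sets $x_i+M_i$ are pairwise disjoint and that $x_i\in x+RD$ for all $i$, where $R\ge1$. Then $N\lesssim R^n/\min\{\alpha,R\}$.*

*Proof.* The sets $x_i+(M_i\cap RD)$ are disjoint and lie in $x+2RD$. If $M_i\subset RD$, the $i$-th set has volume at least $\alpha\operatorname{vol}D$. Otherwise $M_i\cap RD$ contains a point of $D$-norm $R$, and its volume is $\gtrsim R\operatorname{vol}D$ by (2.2). $\square$

**Proposition 4.3.** *Let $L\ge1$, $\rho\ge2$ and $v>0$. For $1\le i\le N$, let $x_i\in\mathbb R^n$, let $z_i\in\mathbb R^k$ with $|z_i|\le\rho$, and let $M_i$ be a body with $v\le\operatorname{vol}M_i\le2v$. Suppose that the sets $x_i+M_i$ are pairwise disjoint and that*
$$\|x_j-x_i\|_{M_i}\le L(1+|z_i-z_j|^2)\quad\text{for all }i,j.$$
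*Then $N\lesssim\rho^k$. If $k=2n$, then $N\lesssim(\rho/\log\rho)^k$.*

*Proof.* Fix a ball $B_0$ about $0$ contained in every $M_i$. For $z\in\mathbb R^k$ and $s\ge1$ define the body
$$D(z,s)=\operatorname{co}\left(B_0\cup\left\{\frac{x_j-x_l}{s^2+|z-z_j|^2+|z-z_l|^2}\ \middle|\ 1\le j,l\le N\right\}\right).$$
It decreases as $s$ increases. The definition and the triangle inequality give
$$D(z',s)\subset5D(z,s)\quad\text{if }|z-z'|\le s,\tag{4.3}$$
$$D(z_i,s)\subset2LM_i,\qquad x_j-x_i\in(s^2+|z_i-z_j|^2)D(z_i,s).\tag{4.4}$$
In particular,
$$|z_j-z_i|\le s\ \Longrightarrow\ D(z_i,s)\subset10LM_j\ \text{ and }\ x_j\in x_i+2s^2D(z_i,s).\tag{4.5}$$
Take $s=1$. By Lemma 4.2, a set of diameter $1$ contains $z_j$ for a bounded number of indices $j$. This proves $N\lesssim\rho^k$.

Now let $k=2n$. We may assume that $\rho$ is large. Let $\tau$ be the largest integer with $2^\tau\le\log_4\rho$, and put
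$$A=2^{k+1},\qquad v_0=2v(2L)^n,\qquad s_t=\rho^{1-2^{-t}}\quad(0\le t\le\tau).$$
Then $s_{t+1}/s_t\ge4$ for $t<\tau$, and $s_\tau\ge\rho/16$. Moreover $A^t\lesssim s_t^2$: this is clear for $t=0$, and for $t\ge1$ we have $A^t\le(\log_4\rho)^{k+1}\lesssim\rho\le s_t^2$.

The *type* of $i$ is the largest $t\le\tau$ such that $\operatorname{vol}D(z_i,s_t)\le A^{-t}v_0$. It exists by (4.4). If $i$ has type $t$ and $b\ge1$, Lemma 4.2 with $D=b^{-1}D(z_i,s_t)$ and $R=b^2s_t^2$ gives
$$\#\{j\mid D(z_i,s_t)\subset bM_j,\ x_j\in x_i+bs_t^2D(z_i,s_t)\}\le C(b)\,s_t^kA^{-t}.\tag{4.6}$$

The ball of radius $\rho$ is covered by a bounded number of sets of diameter $s_\tau$. By (4.5) and (4.6), the number of indices of type $\tau$ is therefore $\lesssim\rho^kA^{-\tau}\lesssim(\rho/\log\rho)^k$.

Fix $t<\tau$. For $i$ of type $t$ put $D_i=D(z_i,s_{t+1})$ and $D_i'=D(z_i,s_t)$. Then $D_i\subset D'_i$ and $\operatorname{vol}D_i'\le A\operatorname{vol}D_i$. By (2.2),
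$$D_i\subset D_i'\subset CD_i.\tag{4.7}$$

Call two bodies *$\beta$-close* if each lies in $\beta$ times the other. Among these $D_i$ choose a maximal family $\mathcal E$ in which no two members are $2$-close. Partition the indices of type $t$ into sets $I_E$, $E\in\mathcal E$, so that $D_i$ is $2$-close to $E$ for $i\in I_E$. Let $O_E$ be the $s_{t+1}$-neighborhood of $\{z_i\mid i\in I_E\}$.

If $z\in O_E$, then $E$ is $10$-close to $D(z,s_{t+1})$ by (4.3). Only a bounded number of members of $\mathcal E$ can be $10$-close to a given body. Indeed, when that body is in John position, they lie between $\frac1{10}\mathbb B$ and $10\sqrt n\,\mathbb B$. Their mutual Hausdorff distances then exceed $\frac1{10}$, and Blaschke's selection theorem bounds their number. Hence
$$\sum_{E\in\mathcal E}\operatorname{vol}O_E\lesssim\rho^k.\tag{4.8}$$

Fix $E$, and choose coordinates in $\mathbb R^n$ with $\mathbb B\subset E\subset\sqrt n\,\mathbb B$. By (4.7) there is a constant $b_1$ such that $\frac12\mathbb B\subset D_i'\subset b_1\mathbb B$ for $i\in I_E$. By (4.4),
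$$|x_i-x_j|\le b_1(s_t^2+|z_i-z_j|^2)\qquad(i,j\in I_E).$$
Choose a maximal set $I'\subset I_E$ whose points $x_i$ are at least $2b_1s_t^2$ apart. Distinct $i,j\in I'$ satisfy
$$2b_1s_t^2\le|x_i-x_j|\le2b_1|z_i-z_j|^2 .$$
Apply Lemma 4.1 to the points $(x_i/(2b_1s_t^2),\,z_i/s_t)$, with $\Lambda=s_{t+1}/s_t$. We obtain
$$\#I'\lesssim s_t^{-k}\,(2^t/\log\rho)^k\operatorname{vol}O_E .$$

For each $j\in I_E$ there is $i\in I'$ with $x_j\in x_i+4b_1s_t^2D_i'$. Also $D_i'\subset2b_1D_j'\subset4b_1LM_j$. Thus (4.6) gives $\#I_E\lesssim s_t^kA^{-t}\,\#I'$. By (4.8), the number of indices of type $t$ is
$$\lesssim A^{-t}2^{kt}(\rho/\log\rho)^k=2^{-t}(\rho/\log\rho)^k.$$
Summation over $t$ finishes the proof. $\square$

## 5. Upper bounds for approximation and for set optimization

We first count separated points. The idea of playing the volume of a Macbeath region against the volume of its polar comes from polytope approximation; see [2].

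**Theorem 5.1.** *Let $F$ be admissible and $0<\varepsilon\le1/2$. If $x_1,\dots,x_N\in X$ are separated, then $N\lesssim\Phi(\varepsilon)$.*

*Proof.* Put $M_i=\frac1{17}M(x_i)$. The sets $x_i+M_i$ are disjoint and lie in $[-1,2]^n$. Since $\operatorname{vol}M_i\gtrsim\varepsilon^n$, this settles the case $m\ge4$.

Let $m\in\{2,3\}$ and $k=n(m-1)$. Take $y_{i,1},\dots,y_{i,n}$ and $\Omega(x_i)$ from Lemma 3.3. By splitting the points into $(2m)^n$ groups, we may assume that the facet of $y_{i,l}$ depends only on $l$. Put
$$z_i=\varepsilon^{-1/2}\big(\zeta(x_i,y_{i,1}),\dots,\zeta(x_i,y_{i,n})\big)\in\mathbb R^k .$$
Then $|z_i|\le\rho$ for some $\rho\ge2$ with $\rho\asymp\varepsilon^{-1/2}$.

Suppose that $\sigma\in\Omega(x_i)\cap\Omega(x_j)$. Add (3.1) for the pairs $(x_i,x_j)$ and $(x_j,x_i)$. The terms containing $\sigma$ cancel, and Lemma 2.2 gives
$$\|x_j-x_i\|_{M(x_i)}\le16n^2+|z_i-z_j|^2.\tag{5.1}$$

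For an integer power $v$ of $2$, consider the $N_v$ indices with $v\le\operatorname{vol}M_i<2v$. Disjointness gives $N_v\lesssim1/v$. By (5.1) and Proposition 4.3, each $\sigma$ lies in $\Omega(x_i)$ for at most $C\Theta$ of these indices, where
$$\Theta=\begin{cases}\varepsilon^{-n/2}&\text{if }m=2,\\ \varepsilon^{-n}(\log(1/\varepsilon))^{-2n}&\text{if }m=3.\end{cases}$$
Their sets $\Omega(x_i)$ lie in $4n\mathbb B$ and have volume $\gtrsim\varepsilon^n/v$ by (2.1). Integration over $\sigma$ gives $N_v\lesssim v\Theta\varepsilon^{-n}$. Therefore
$$N\lesssim\sum_v\min\{v^{-1},\,v\Theta\varepsilon^{-n}\}\lesssim(\Theta\varepsilon^{-n})^{1/2}=\Phi(\varepsilon).\qquad\square$$

For a probability measure $\omega$ on $W$, let
$$h_\omega(x)=\int_Wh(x,y)\,d\omega(y).$$
This convex function is a linear scalarization of $\varphi\circ F$. Consider the following greedy procedure, with the convention $\min\emptyset=\infty$.

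> Start with $S=\emptyset$. While some $\omega$ of full support satisfies $\min_Sh_\omega>\min_Xh_\omega+\varepsilon$, choose such an $\omega$ and add to $S$ a minimizer of $h_\omega$ on $X$.

**Theorem 5.2.** *Let $F$ be admissible and $0<\varepsilon\le1/2$. However the choices are made, the procedure stops after at most $C\Phi(\varepsilon)$ steps, and the final set $S$ is an $\varepsilon$-solution of (SP).*

*Proof.* We prove a slightly more general bound. Let $g_i=h_{\omega_i}-\langle\sigma_i,\cdot\rangle$, where $\omega_i$ is any probability measure on $W$ and $|\sigma_i|\le2$. Suppose that $x_i$ minimizes $g_i$ on $X$ and that
$$g_i(x_j)>g_i(x_i)+\varepsilon\qquad(j<i).\tag{5.2}$$
Extend $g_i$ to $\mathbb R^n$ by using $f$ in place of $h$. By (2.4), $x_i$ minimizes the extension. For $u\in M(x_i)$ we thus have
$$g_i(x_i+u)-g_i(x_i)\le g_i(x_i+u)+g_i(x_i-u)-2g_i(x_i)\le\varepsilon .$$
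So $x_j\notin x_i+M(x_i)$ for $j<i$. By Lemma 3.2(ii) the points are separated, and by Theorem 5.1 their number is $\lesssim\Phi(\varepsilon)$. The procedure is the case $\sigma_i=0$.

Suppose that $x_i$ minimizes $h_\omega$, that $\omega$ has full support, and that $F(x)\le^l_KF(x_i)$. The continuous function $h(x_i,\cdot)-h(x,\cdot)$ is nonnegative and has nonpositive integral, so it vanishes. Hence $x_i$ is a minimal solution.

At termination, $\min_Sh_\omega\le\min_Xh_\omega+\varepsilon$ for every $\omega$ of full support. Mixing with a fixed measure of full support and passing to the limit extends this to every $\omega$. For each $x\in X$ the minimax theorem now gives
$$\min_\lambda\max_{y\in W}\Big(\sum_i\lambda_ih(x_i,y)-h(x,y)\Big)=\max_\omega\min_i\big(h_\omega(x_i)-h_\omega(x)\big)\le\varepsilon,$$
where $\lambda$ ranges over convex weights. By (2.3), this is (1.1). $\square$

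The theorem counts the solutions that are added. It does not estimate the cost of finding a suitable $\omega$.

**Corollary 5.3.** *The three upper bounds in Theorem 1.2 hold.*

*Proof.* The bound for $N_{\rm sol}$ is Theorem 5.2.

For $N_{\rm int}$, take a sequence satisfying (5.2) that cannot be prolonged, allowing all $\omega$ and all $|\sigma|\le2$. It has $\lesssim\Phi(\varepsilon)$ terms. For $x\in X$, the minimax theorem over the pairs $(\omega,\sigma)$ provides convex weights such that
$$\sum_i\lambda_ih(x_i,y)-h(x,y)\le\varepsilon-2\Big|\sum_i\lambda_ix_i-x\Big|\qquad(y\in W).$$
By convexity and the Lipschitz condition, the left side is at least $-|\sum_i\lambda_ix_i-x|$. Both inequalities of Definition 1.1(ii) follow.

For $N_{\rm aff}$, take a maximal separated set. By Lemma 3.2(ii), the convex sets $X_i=X\cap(x_i+M(x_i))$ cover $X$. Choose in $X_i$ a simplex of largest volume relative to the affine hull of $X_i$, with vertices $p_l$. Its barycentric coordinates $\beta_l$ satisfy $|\beta_l|\le1$ on $X_i$; extend them affinely to $\mathbb R^n$.

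By Lemma 3.2(i), each $h(\cdot,y)$ is within $\varepsilon$ of an affine function on $X_i$. Therefore the affine map $\sum_l\beta_l(\cdot)\,\varphi(F(p_l))$ is within $(n+2)\varepsilon$ of $\varphi\circ F$ on $X_i$. Finally, replace $\varepsilon$ by $\varepsilon/(n+2)$. $\square$

**Remark 5.4.** The vector criterion uses only point masses $\omega$. In a greedy sequence of these, Lemma 2.2 shows that labels $\zeta$ belonging to the same facet are $2\sqrt\varepsilon$ apart. This recovers the classical bound $O(\varepsilon^{-(m-1)/2})$, independent of $n$.

For $m=2$, the exponent $3n/4$ is also suggested by applying [5] to the mean width and using Vitale's comparison of the Hausdorff and $L_1$ distances [15]. For $m=3$ that argument gives only $\varepsilon^{-n}$.

## 6. Lower bounds and examples

In this section $X=[0,1]^n$. Since $K$ is pointed, $K^+$ has interior points. Hence there is a signed coordinate vector $e$ for which the convex set $W_0=\{y\in W\mid\langle y,e\rangle=1\}$ has dimension $m-1$. The next lemma allows us to prescribe many scalarizations at once.

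**Lemma 6.1.** *Let $y_\alpha\in W_0$ be finitely many points. Let $g_\alpha:[-1,2]^n\to[-1,1]$ be continuous convex functions with $|g_\alpha-g_\beta|\le|y_\alpha-y_\beta|^2$ for all $\alpha,\beta$. Then there is an admissible $F$ such that*
$$h(x,y_\alpha)=\gamma\big(g_\alpha(x)-|y_\alpha|^2\big)\qquad(x\in X),$$
*where $\gamma>0$ depends only on $m$.*

*Proof.* Let $G\subset\mathbb R^n\times\mathbb R^m$ be the convex hull of the points
$$\big(x,\ -2y_\beta+(|y_\beta|^2+g_\beta(x))e\big),\qquad x\in[-1,2]^n,$$
for all $\beta$. Put $F_1(x)=\{a\mid(x,a)\in G\}$. The values of $F_1$ are nonempty, compact, convex and bounded in terms of $m$.

The functions $x\mapsto h_{F_1(x)}(y)$ are convex and bounded in terms of $m$ on $[-1,2]^n\supset X+\mathbb B$. They are therefore Lipschitz on $X$ with a constant depending only on $m$. Thus $F=\gamma F_1$ is admissible for a suitable $\gamma$.

A generating point $(x,a)$ with index $\beta$ satisfies
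$$\langle y_\alpha,a\rangle=|y_\alpha-y_\beta|^2+g_\beta(x)-|y_\alpha|^2\ge g_\alpha(x)-|y_\alpha|^2,$$
with equality if $\beta=\alpha$. Since $g_\alpha$ is convex, the inequality holds on all of $G$. $\square$

The following arrangement of points is of the kind used in Whitney's example [16].

**Lemma 6.2.** *Let $k,j\ge1$ and $R=2^{kj}$. A cube in $\mathbb R^k$ of side $\rho_j=\sum_{i=1}^j2^{\,j-i+ki/2}$ contains points $p_0,\dots,p_{R-1}$ with $|p_\alpha-p_\beta|^2\ge|\alpha-\beta|$. Moreover $\rho_j\ge\sqrt R$, and*
$$\rho_j\asymp\begin{cases}R&\text{if }k=1,\\ \sqrt R\log R&\text{if }k=2,\\ \sqrt R&\text{if }k\ge3,\end{cases}$$
*with constants depending on $k$.*

*Proof.* Start with one point and $\rho_0=0$. We have $\rho_{j+1}=2\rho_j+2^{k(j+1)/2}$. Place $2^k$ copies of the $j$-th arrangement in the corners of a cube of side $\rho_{j+1}$, and give them consecutive blocks of indices. Points of different copies have squared distance at least $2^{k(j+1)}$, which exceeds every difference of indices. The estimates follow by evaluating the sum. $\square$

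**Example 6.3.** Take $k=m-1$ in Lemma 6.2, and put
$$\delta=\rho_j^{-2},\qquad s=\sqrt{\delta/R},\qquad w=Rs.$$
Then $w\le1$ and $ws=\delta$. For $0\le\alpha<R$, let $q_\alpha$ be the piecewise linear interpolant of $t^2$ at the nodes $\alpha s+w\mathbb Z$. It is convex, and
$$q_\alpha(t)=t^2+\Delta(t-\alpha s),$$
where $\Delta$ has period $w$ and equals $t(w-t)$ on $[0,w]$. Since $\Delta$ is $w$-Lipschitz,
$$|q_\alpha-q_\beta|\le\delta|\alpha-\beta|.\tag{6.1}$$
Every $t_0\in s\mathbb Z$ is a node of some $q_\alpha$. The slopes on its two sides are $2t_0\pm w$, so for this $\alpha$,
$$q_\alpha(t)\ge q_\alpha(t_0)+2t_0(t-t_0)+w|t-t_0|\qquad(t\in\mathbb R).\tag{6.2}$$

Fix $3n$ disjoint closed $k$-dimensional cubes in $W_0$, of a common side $c_0$ independent of $j$. For $1\le l\le n$, Lemma 6.2 gives points $y_{l,\alpha}$ in the $l$-th cube with
$$|y_{l,\alpha}-y_{l,\beta}|^2\ge c_0^2\delta|\alpha-\beta|.$$
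Write $x^{(l)}$ for the $l$-th coordinate of $x$. Attach the function $\kappa q_\alpha(x^{(l)})$ to $y_{l,\alpha}$. Choose one point in each of the other $2n$ cubes, and attach to these points the functions $\pm\kappa x^{(l)}$.

For a small $\kappa>0$, independent of $j$, the hypotheses of Lemma 6.1 hold. Within one cube this follows from (6.1). For different cubes it holds because all the functions are bounded by $5\kappa$ on $[-1,2]^n$. Let $F_j$ be the resulting admissible map.

**Theorem 6.4.** *Put $\kappa'=\gamma\kappa$. If $0<\varepsilon\le\kappa'\delta/(7n)$, then each of $N_{\rm aff}(F_j,\varepsilon)$, $N_{\rm int}(F_j,\varepsilon)$ and $N_{\rm sol}(F_j,\varepsilon)$ is at least $(3s)^{-n}$. Consequently, the three lower bounds in Theorem 1.2 hold.*

*Proof.* Let $\{x_i\}\subset X$ be a finite set for which (1.1) can be satisfied at every $x\in X$. This includes the sets in parts (ii) and (iii) of Definition 1.1. Take $x\in X\cap s\mathbb Z^n$ and its weights $\lambda_i$. By (2.3) at the points carrying $\pm\kappa x^{(l)}$,
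$$\Big|\sum_i\lambda_i\big(x_i^{(l)}-x^{(l)}\big)\Big|\le\varepsilon/\kappa' .$$
Next use (2.3) at $y_{l,\alpha}$, where $x^{(l)}$ is a node of $q_\alpha$. By (6.2),
$$w\sum_i\lambda_i\big|x_i^{(l)}-x^{(l)}\big|\le3\varepsilon/\kappa' .$$
Summing over $l$, we find an $x_i$ with $\|x_i-x\|_1\le3n\varepsilon/(\kappa'w)<s/2$. Different grid points require different $x_i$, so there are at least $s^{-n}$ of them.

Now let $X'\subset X$ be a compact convex set on which $\varphi\circ F_j$ is within $\varepsilon$ of an affine map. Suppose that its projection on the $l$-th axis has length at least $3s$. Then $X'$ contains points $x^\pm$ with $l$-th coordinates $t_0\pm s$, for some $t_0\in s\mathbb Z$. By (6.2), a suitable $y=y_{l,\alpha}$ satisfies
$$h(x^+,y)+h(x^-,y)-2h\Big(\frac{x^++x^-}2,y\Big)\ge2\kappa'\delta>4\varepsilon .$$
This contradicts the affine approximation. Hence $\operatorname{vol}X'\le(3s)^n$, and $N_{\rm aff}(F_j,\varepsilon)\ge(3s)^{-n}$.

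For small $\varepsilon$, choose the largest $j$ for which $\varepsilon\le\kappa'\delta/(7n)$. Since $\rho_{j+1}\lesssim\rho_j$, we have $\delta\asymp\varepsilon$. By Lemma 6.2,
$$s=\frac1{\rho_j\sqrt R}\asymp\begin{cases}\delta^{3/4}&\text{if }m=2,\\ \delta\log(1/\delta)&\text{if }m=3,\\ \delta&\text{if }m\ge4.\end{cases}$$
Thus $s^{-n}\asymp\Phi(\varepsilon)$. For the remaining $\varepsilon\le1/2$, it suffices that all three numbers are at least $1$. $\square$

Corollary 5.3 and Theorem 6.4 prove Theorem 1.2. We finish by allowing any number of variables. The size of an $\varepsilon$-solution then becomes exponential in the bound of Remark 5.4 for the vector criterion.

**Theorem 6.5.** *Let $N_*(\varepsilon)$ be the supremum of $N_{\rm sol}(F,\varepsilon)$ over all $n$ and all admissible $F$. For sufficiently small $\varepsilon$,*
$$\log N_*(\varepsilon)\asymp\varepsilon^{-(m-1)/2},$$
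*with constants depending only on $m$ and $K$.*

*Proof.* Distinct points produced in Theorem 5.2 satisfy $|[F(x_i),F(x_j)]|>\varepsilon$. Their values are therefore more than $\varepsilon/\sqrt m$ apart in the Euclidean Hausdorff distance. By Bronshtein's theorem [4], a family of compact convex subsets of the unit ball of $\mathbb R^m$ with mutual Hausdorff distances at least $\eta$ has at most $\exp(C\eta^{-(m-1)/2})$ members, for small $\eta$. This gives the upper bound.

For the lower bound put $\delta=4\varepsilon/\gamma$. Choose $2n$ points of $W_0$ at mutual distances at least $\sqrt{3\delta}$, with $n\asymp\delta^{-(m-1)/2}$. Apply Lemma 6.1 to the functions $\delta x^{(l)}$ and $\delta(1-x^{(l)})$, $1\le l\le n$.

Let $\{x_i\}$ be an $\varepsilon$-solution for the resulting map. At a vertex $x$ of $X$, condition (1.1) gives $\sum_i\lambda_i|x_i^{(l)}-x^{(l)}|\le1/4$ for each $l$. Hence some $x_i$ satisfies $\|x_i-x\|_1\le n/4$.

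For a fixed $x_i$ and a uniformly random vertex $x$, the distance $\|x_i-x\|_1$ is a sum of $n$ independent variables in $[0,1]$, each of mean $1/2$. By Hoeffding's inequality, it is at most $n/4$ with probability at most $\exp(-n/8)$. The $\varepsilon$-solution therefore has at least $\exp(n/8)$ points. $\square$
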